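\documentclass{amsart}

\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}

\title[A sandwich theorem and martingale transport]
{A sandwich theorem and a short proof of the duality formulae for martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Ciosmak's duality theorem for martingale optimal transport, both in its formulation through Choquet representations and in its Kantorovich--Rubinstein form. The key fact is pointwise: if the cost vanishes on the diagonal and satisfies the martingale triangle inequality, then a single potential fits, up to an arbitrarily small error, between the two members of any admissible pair. Neither Strassen's theorem nor Choquet's theorem is used, and no dual maximiser is required. The extreme pairs of measures in convex order, and a characterisation of uniformly convex and uniformly smooth functions, come out of the same argument.
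\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to give an elementary proof of the duality theorem of Ciosmak \cite{Ciosmak} for martingale optimal transport. For background on this transport problem the reader may consult \cite{BHP}.

The theorem has two parts. The first, \cite[Theorems 3.1 and 3.2]{Ciosmak}, identifies the extreme pairs of measures in convex order and equates the dual value with a minimum over Choquet representations. The second, \cite[Theorem 5.3]{Ciosmak}, reduces the dual problem to one function when the cost satisfies the martingale triangle inequality. We prove both in full, as Theorem \ref{thm:duality} and Theorem \ref{thm:sandwich} respectively.

\subsection{Martingale optimal transport}\label{ss:mot}

Let $K\subset\R^n$, $n\geq1$, be a non-empty convex set and let $c\colon K\times K\to\R$. We write $\mu(u)$ for $\int u\,d\mu$. By a \emph{combination} we mean a tuple $s=(\lambda_1,\dotsc,\lambda_k,x_1,\dotsc,x_k)$ of non-negative weights of total mass one and of points of $K$. Its barycentre, its law and its cost are
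\begin{equation*}
b_s=\sum_i\lambda_ix_i,\qquad \eta_s=\sum_i\lambda_i\delta_{x_i},\qquad c_s=\sum_i\lambda_ic(b_s,x_i).
\end{equation*}
Let $S$ be the set of combinations with $k=n+1$.

Suppose that $K$ is compact and $c$ is continuous. A pair $(u,v)$ of functions in $\mathcal{C}(K)$ is \emph{admissible} if
\begin{equation}\label{eqn:adm}
u(b_s)-\eta_s(v)\leq c_s\quad\text{for all }s\in S.
\end{equation}
A function $f$ is \emph{admissible} if the pair $(f,f)$ is. For Borel probability measures $\mu,\nu$ on $K$ put
\begin{align*}
D(\mu,\nu)&=\sup\{\mu(u)-\nu(v)\mid (u,v)\text{ admissible}\},\\
D_1(\mu,\nu)&=\sup\{\mu(f)-\nu(f)\mid f\text{ admissible}\}.
\end{align*}

Theorem \ref{thm:duality} says that, for $\mu,\nu$ in convex order, $D(\mu,\nu)$ is the least cost of writing $(\mu,\nu)$ as a mixture of extreme pairs, and also the least cost of a martingale coupling. In \cite{Ciosmak} it is assumed that $c$ is Lipschitz and that the supremum $D(\mu,\nu)$ is attained. We need neither assumption. As far as couplings are concerned, duality without attainment is well known; see \cite{BHP} for the real line and \cite{BBP} for general weak transport costs. To pass from those results to extreme pairs, the standard tools are Choquet's theorem and the description of extreme points of moment sets \cite{Winkler}.

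\subsection{Martingale triangle inequality}

Following \cite[Definition 5.1]{Ciosmak}, we say that $c$ satisfies the \emph{martingale triangle inequality} if
\begin{equation}\label{eqn:mti}
\eta_s\big(c(x,\cdot)\big)-c(x,b_s)\leq c_s\quad\text{for all }x\in K\text{ and }s\in S.
\end{equation}
If moreover $c$ vanishes on the diagonal, then $D=D_1$. The proof in \cite{Ciosmak} is by contradiction, and goes through a variant of Strassen's disintegration theorem \cite{Strassen} and Choquet's theorem. We show directly that for each admissible pair $(u,v)$ and each $\epsilon>0$ there is an admissible $f$ with
\begin{equation*}
u-\epsilon\leq f\leq v.
\end{equation*}
The marginals play no part in this. We also show that the two conditions on $c$ are necessary; see Proposition \ref{pro:converse}.

For $c=0$, and without the requirement of continuity, such a sandwich theorem is due to Baron, Matkowski and Nikodem \cite{BMN}. Goswami and P\'ales \cite{GP} have related results for approximately convex functions of one variable. In weak transport, Pramenkovi\'c \cite{Pramenkovic} characterises the costs for which the dual problem may be restricted to convex potentials, using convex envelopes and a measurable selection theorem.

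\subsection{Description of the method}

The natural candidate for $f(x)$ is the value at $x$ of the convex envelope of $v+c(x,\cdot)$. However, even for $c=0$ this function may be discontinuous; see \cite{Kruskal}. We take instead the maximum of finitely many functions $a-c(x,\cdot)$ with $a$ affine. Then continuity and admissibility are immediate.

The case $c=0$ shows that $D(\mu,\nu)$ is finite for measures in convex order. Knowing this, we apply the Hahn--Banach theorem once, in $\mathcal{C}(S)$ rather than in $\mathcal{C}(K\times K)$. The separating functional is then already an optimal mixture of laws with at most $n+1$ atoms, and linear algebra makes the atoms affinely independent. Thus the existence of martingale couplings, the existence of Choquet representations and the form of the extreme points are conclusions of the proof, not ingredients of it. Beyond finite-dimensional convexity we use only the Hahn--Banach separation theorem, the Riesz representation theorem and, for the easy inequality, conditional distributions.

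The individual devices are classical. The finite covering is that of the Kakutani--Stone lattice theorem, and the elimination of atoms is that of Carath\'eodory's theorem. Edwards \cite{Edwards} derives Kantorovich duality from the Hahn--Banach theorem, and Armbruster \cite{Armbruster} treats Strassen's theorem by linear programming and minima of affine functions. That $-c(x,\cdot)$ is admissible, and that maxima preserve admissibility, is observed in \cite{Ciosmak}. What we add is the sandwich theorem for the costs (\ref{eqn:mti}) and the resulting route to the duality.

\subsection*{Outline of the article}

Section \ref{s:affine} contains two finite-dimensional lemmas.

In Section \ref{s:triangle} we prove the sandwich theorem and the equality $D=D_1$; see Theorem \ref{thm:sandwich}.

In Section \ref{s:martingale} we find the extreme pairs and prove the duality; see Theorem \ref{thm:duality}.

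Section \ref{s:uniform} is a supplement on uniformly convex and uniformly smooth functions; see Theorem \ref{thm:uniform}. We do not revisit the variant of Strassen's theorem that serves as a tool in \cite{Ciosmak}, nor the classical Kantorovich formulae reproved there.

\section{Affine minorants}\label{s:affine}

Call a combination \emph{degenerate} if the family $(x_i)_{\lambda_i>0}$ is affinely dependent.

\begin{lemma}\label{lem:split}
The weight vector of a degenerate combination $s$ can be written as $\lambda=p\lambda'+(1-p)\lambda''$, where $p\in(0,1)$ and $\lambda',\lambda''$ are the weight vectors of combinations $s',s''$ with the same points and the same barycentre as $s$, but with fewer positive weights. The degenerate combinations form a Borel subset of $S$, on which $p,s',s''$ may be taken to be Borel functions of $s$.
\end{lemma}
\begin{proof}
Degeneracy means that the linear system
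\begin{equation*}
\sum_it_i=0,\qquad\sum_it_ix_i=0,\qquad t_i=0\text{ whenever }\lambda_i=0
\end{equation*}
has a solution $t\neq0$. Such a solution has entries of both signs. Put
\begin{equation*}
\alpha=\min_{t_i<0}\frac{\lambda_i}{\abs{t_i}},\quad \beta=\min_{t_i>0}\frac{\lambda_i}{t_i},\quad
\lambda'=\lambda+\alpha t,\quad\lambda''=\lambda-\beta t,\quad p=\frac{\beta}{\alpha+\beta}.
\end{equation*}
These have the required properties. Gaussian elimination, with a fixed pivoting rule, decides whether $t$ exists and computes it by a bounded number of arithmetic operations and tests for zero. This gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $K\subset\R^n$ be convex, $h\colon K\to\R$, $x\in K$ and $m\in\R$. Suppose that $\eta_s(h)\geq m$ for all $s\in S$ with $b_s=x$. Then there is an affine function $a$ with $a\leq h$ on $K$ and $a(x)=r$ in each of the following cases:
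\begin{enumerate}[i)]
\item $K$ is compact, $h$ is continuous and $r<m$,
\item $K$ is open and $r=m$.
\end{enumerate}
\end{lemma}
\begin{proof}
A combination with more than $n+1$ positive weights is degenerate. By Lemma \ref{lem:split} and induction, the hypothesis therefore holds for combinations of any length. In other words, the convex hull $G\subset\R^{n+1}$ of the graph of $h$ misses the ray $\{x\}\times(-\infty,m)$. It suffices to find $w\in\R^n$ and $q>0$ with
\begin{equation}\label{eqn:sep}
\langle w,x\rangle+qr\leq\langle w,y\rangle+qh(y)\quad\text{for all }y\in K,
\end{equation}
for then we may take $a(y)=r-\langle w,y-x\rangle/q$.

In case i) the set $G$ is compact. Separating it strictly from $(x,r)$ we get (\ref{eqn:sep}) with strict inequality. The choice $y=x$ gives $q>0$, because $h(x)\geq m>r$.

In case ii), which is used only in Section \ref{s:uniform}, separate $G$ from the ray. This gives (\ref{eqn:sep}) with $(w,q)\neq0$ and $q\geq0$. As $K$ is open, $q=0$ would force $w=0$.
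\end{proof}

Let now $K$ be compact, $c$ continuous and $(u,v)$ admissible. By (\ref{eqn:adm}), the lemma applies to $h=v+c(x,\cdot)$ and $m=u(x)$. So for every $x\in K$ and $\epsilon>0$ there is an affine function $a_x$ with
\begin{equation}\label{eqn:ax}
a_x\leq v+c(x,\cdot)\text{ on }K\quad\text{and}\quad a_x(x)>u(x)-\epsilon.
\end{equation}

\section{Martingale triangle inequality}\label{s:triangle}

\begin{theorem}\label{thm:sandwich}
Let $K\subset\R^n$ be compact and convex. Let $c$ be continuous, vanish on the diagonal and satisfy \eqref{eqn:mti}. Then for every admissible pair $(u,v)$ and every $\epsilon>0$ there is an admissible function $f$ such that
\begin{equation*}
u-\epsilon\leq f\leq v.
\end{equation*}
It is a maximum of finitely many functions $a-c(x,\cdot)$ with $a$ affine and $x\in K$. Consequently, $D(\mu,\nu)=D_1(\mu,\nu)$ for all Borel probability measures $\mu,\nu$ on $K$.
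\end{theorem}
\begin{proof}
Take $a_x$ from (\ref{eqn:ax}) and put $f_x=a_x-c(x,\cdot)$. Then $f_x\leq v$, and $f_x$ is admissible by (\ref{eqn:mti}). Since $c(x,x)=0$, the open set $\{f_x>u-\epsilon\}$ contains $x$. Finitely many of these sets cover $K$. Let $f$ be the maximum of the corresponding functions, so that $f$ is continuous and $u-\epsilon\leq f\leq v$. Given $s\in S$, pick one of these functions with $f_x(b_s)=f(b_s)$. Then
\begin{equation*}
f(b_s)-\eta_s(f)\leq f_x(b_s)-\eta_s(f_x)\leq c_s,
\end{equation*}
so $f$ is admissible. Finally, $\mu(u)-\nu(v)\leq\mu(f)-\nu(f)+\epsilon$ gives $D\leq D_1$. The opposite inequality holds by definition.
\end{proof}

\section{Martingale optimal transport}\label{s:martingale}

Let $K$ be compact and convex. Let $\mathcal{P}$ be the set of pairs $(\mu,\nu)$ of Borel probability measures on $K$ in \emph{convex order}, that is, with $\mu(f)\leq\nu(f)$ for all convex $f\in\mathcal{C}(K)$. We give it the weak topology. Let $\mathcal{E}$ be the set of pairs $(\delta_{b_s},\eta_s)$ with $s\in S$ non-degenerate. By Jensen's inequality $\mathcal{E}\subset\mathcal{P}$.

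Write $\mathcal{R}(\mu,\nu)$ for the set of Borel probability measures $\pi$ on $\mathcal{E}$ such that $(\mu,\nu)=\int_{\mathcal{E}}(\xi_1,\xi_2)\,d\pi(\xi)$, in the weak sense. Write $\Theta(\mu,\nu)$ for the set of laws of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $\mathbb{E}(Y|X)=X$.

\begin{theorem}\label{thm:duality}
Let $K\subset\R^n$ be compact and convex and let $c$ be continuous. Then $\mathcal{E}$ is the set of extreme points of $\mathcal{P}$, and for every $(\mu,\nu)\in\mathcal{P}$
\begin{equation}\label{eqn:duality}
D(\mu,\nu)=\min_{\pi\in\mathcal{R}(\mu,\nu)}\int_{\mathcal{E}}(\xi_1\otimes\xi_2)(c)\,d\pi(\xi)=\min_{\theta\in\Theta(\mu,\nu)}\theta(c).
\end{equation}
In particular, both minima are taken over non-empty sets and are attained.
\end{theorem}

\begin{lemma}\label{lem:exists}
Under these assumptions, for every $(\mu,\nu)\in\mathcal{P}$ there is $\pi\in\mathcal{R}(\mu,\nu)$ with $\int_{\mathcal{E}}(\xi_1\otimes\xi_2)(c)\,d\pi(\xi)\leq D(\mu,\nu)$.
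\end{lemma}
\begin{proof}
We first check that $D=D(\mu,\nu)$ is finite. The pair $(\min c,0)$ is admissible, so $D>-\infty$. If $(u,v)$ is admissible and $M=\max c$, then $(u-M,v)$ is admissible for the zero cost. Theorem \ref{thm:sandwich}, for that cost, gives a maximum $f$ of finitely many affine functions with $u-M-1\leq f\leq v$. As $\mu(f)\leq\nu(f)$, we get $D\leq M+1$.

For arbitrary $u,v\in\mathcal{C}(K)$ define a continuous function on the compact space $S$ by
\begin{equation*}
H_{u,v}(s)=\big(c_s-u(b_s)+\eta_s(v)\big)+\mu(u)-\nu(v)-D.
\end{equation*}
If $m$ is the minimum of the bracket over $S$, then $(u+m,v)$ is admissible, whence $\min H_{u,v}\leq0$. So the convex set of all $H_{u,v}$ misses the open convex cone of strictly positive functions in $\mathcal{C}(S)$. By the Hahn--Banach theorem, some non-zero continuous linear functional is non-negative on this cone and non-positive on every $H_{u,v}$. By the Riesz theorem it is, after normalisation, a probability measure $\rho$ on $S$. The affine map $(u,v)\mapsto\rho(H_{u,v})$ is non-positive, so its linear part vanishes. Therefore, for all $u,v\in\mathcal{C}(K)$,
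\begin{equation}\label{eqn:rho}
\int_Su(b_s)\,d\rho(s)=\mu(u),\quad\int_S\eta_s(v)\,d\rho(s)=\nu(v),\quad\int_Sc_s\,d\rho(s)\leq D.
\end{equation}

Let $N\subset S$ be the set of degenerate combinations. With the notation of Lemma \ref{lem:split}, replace $\rho$ by
\begin{equation*}
\rho|_{S\setminus N}+\int_N\big(p\,\delta_{s'}+(1-p)\,\delta_{s''}\big)\,d\rho(s).
\end{equation*}
This preserves (\ref{eqn:rho}), since the three integrands are affine in the weights once the points and the barycentre are fixed. After $j$ such replacements, almost every $s\in N$ has at most $n+1-j$ positive weights. Hence after $n$ replacements $\rho(N)=0$. Let $\pi$ be the image of $\rho$ under the continuous map $s\mapsto(\delta_{b_s},\eta_s)$ from $S\setminus N$ to $\mathcal{E}$. By (\ref{eqn:rho}) it has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
Each $\pi\in\mathcal{R}(\mu,\nu)$ yields the measure $\int_{\mathcal{E}}\xi_1\otimes\xi_2\,d\pi(\xi)$, which lies in $\Theta(\mu,\nu)$ and has the same cost as $\pi$. In view of Lemma \ref{lem:exists}, (\ref{eqn:duality}) will follow once we show that $D(\mu,\nu)\leq\theta(c)$ for all $\theta\in\Theta(\mu,\nu)$. For $\mu$-almost every $x$, the conditional law $\theta_x$ of $Y$ given $X=x$ has barycentre $x$. Let $(u,v)$ be admissible. For such $x$, integrating (\ref{eqn:ax}) against $\theta_x$ and letting $\epsilon\to0$ gives
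\begin{equation*}
u(x)\leq\theta_x\big(v+c(x,\cdot)\big).
\end{equation*}
Integration against $\mu$ gives $\mu(u)-\nu(v)\leq\theta(c)$, as required.

It remains to identify the extreme points. Suppose that $(\delta_{b_s},\eta_s)\in\mathcal{E}$ is a proper convex combination of two pairs in $\mathcal{P}$. Each of them has the form $(\delta_{b_s},\eta)$, with $\eta$ carried by the atoms of $\eta_s$. Testing with affine functions shows that $\eta$ has barycentre $b_s$. The atoms are affinely independent, so $\eta=\eta_s$. Thus every member of $\mathcal{E}$ is extreme.

Conversely, let $(\mu,\nu)$ be extreme and take $\pi\in\mathcal{R}(\mu,\nu)$. If $A\subset\mathcal{E}$ is Borel and $0<\pi(A)<1$, then the averages of $\xi$ over $A$ and over its complement lie in $\mathcal{P}$, so both equal $(\mu,\nu)$. Hence, for $u\in\mathcal{C}(K)$, the functions $\xi_1(u)-\mu(u)$ and $\xi_2(u)-\nu(u)$ integrate to zero over every Borel set, and so vanish $\pi$-almost everywhere. As $\mathcal{C}(K)$ is separable, $\xi=(\mu,\nu)$ for $\pi$-almost every $\xi$. In particular $(\mu,\nu)\in\mathcal{E}$.
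\end{proof}

This completes the proof of both parts of the duality theorem. We add a converse to the second part.

\begin{proposition}\label{pro:converse}
Let $K$ be compact and convex and let $c$ be continuous. If $D=D_1$ on $\mathcal{P}$, then $c$ vanishes on the diagonal and satisfies \eqref{eqn:mti}.
\end{proposition}
\begin{proof}
By (\ref{eqn:duality}), $D_1(\delta_x,\nu)=\nu(c(x,\cdot))$ whenever $\nu$ has barycentre $x$. In particular admissible functions exist, and $\nu=\delta_x$ gives $c(x,x)=0$.

Let $s\in S$ and let $x$ lie in the relative interior of $K$. Write $x=tb_s+(1-t)z$ with $z\in K$ and $t\in(0,1)$. Put $\mu=t\delta_{b_s}+(1-t)\delta_z$ and $\nu=t\eta_s+(1-t)\delta_z$. For admissible $f$,
\begin{equation*}
f(x)-\nu(f)=f(x)-\mu(f)+t\big(f(b_s)-\eta_s(f)\big)\leq\mu\big(c(x,\cdot)\big)+tc_s.
\end{equation*}
Taking the supremum over $f$ gives $(\nu-\mu)(c(x,\cdot))\leq tc_s$, which is (\ref{eqn:mti}) multiplied by $t$. By continuity (\ref{eqn:mti}) extends to all $x\in K$.
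\end{proof}

\section{Uniform convexity and uniform smoothness}\label{s:uniform}

Lemma \ref{lem:affine} also gives the characterisation of $\sigma$-uniformly convex functions in \cite[Theorem 7.3]{Ciosmak}. Replacing $(f,\sigma)$ by $(-f,-\sigma)$ gives that of $\sigma$-uniformly smooth functions. The first equivalence turns out to need no regularity.

\begin{theorem}\label{thm:uniform}
Let $K\subset\R^n$ be open and convex. For arbitrary $f\colon K\to\R$, $\sigma\colon\R\to\R$ and $x\in K$ the following are equivalent:
\begin{enumerate}[i)]
\item there is $\gamma(x)\in\R^n$ with $f(x)+\sigma(\norm{y-x})+\langle\gamma(x),y-x\rangle\leq f(y)$ for all $y\in K$,
\item $f(x)-\eta_s(f)\leq-\sum_i\lambda_i\sigma(\norm{x_i-x})$ for all $s\in S$ with $b_s=x$.
\end{enumerate}
Suppose that $\sigma$ is locally Lipschitz and $\sigma(0)=0$. Then these conditions hold at every $x\in K$ if and only if
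\begin{equation}\label{eqn:mart}
\mathbb{E}\big(f(X)-f(Y)\big)\leq-\mathbb{E}\sigma(\norm{Y-X})
\end{equation}
for every bounded $K$-valued martingale $(X,Y)$ for which the left-hand side is defined. In that case $f$ is locally Lipschitz.
\end{theorem}
\begin{proof}
Integrating i) against $\eta_s$ gives ii). The converse is case ii) of Lemma \ref{lem:affine} with $h=f-\sigma(\norm{\cdot-x})$ and $m=f(x)$.

Let $\sigma$ be locally Lipschitz with $\sigma(0)=0$, and let i) and ii) hold everywhere. Given $z\in K$, take a simplex $T\subset K$ containing a closed ball $B(z,2r)$, and $\Lambda$ such that $\abs{\sigma(\norm{y-x})}\leq\Lambda\norm{y-x}$ for $x,y\in T$. On $T$ the function $f$ is bounded below, by i) at $z$, and bounded above, by ii) applied to the vertices. For $x\in B(z,r)$, condition i) on the sphere $\norm{y-x}=r$ gives $\norm{\gamma(x)}\leq\Lambda+2r^{-1}\sup_T\abs{f}$. Since $f(x)-f(y)\leq(\Lambda+\norm{\gamma(x)})\norm{y-x}$ for $y\in T$, the function $f$ is Lipschitz on $B(z,r)$.

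In particular $f$ is Borel. Integrating i) against the conditional law of $Y$ given $X=x$, and then against the law of $X$, yields (\ref{eqn:mart}). Conversely, ii) is (\ref{eqn:mart}) for $X=x$ and $Y\sim\eta_s$.
\end{proof}

\end{document}
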